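# What the Exact Jacobian at the Solution Is Worth: Tight Rates for Monotone Variational Inequalities with Vector Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Newton method for a distributed variational inequality builds a matrix at the server and exchanges only vectors. We ask how far such methods can go if the server is given, free of charge, the exact Jacobian at the solution. The answer depends on smoothness. For monotone operators with an $L_1$-Lipschitz Jacobian on a set of diameter $D$, this matrix does not improve the rate. In high dimension, every randomized method using $T$ operator values and Jacobian–vector products still has worst-case Minty gap $\Omega(L_1D^3/T)$. If the second derivative is also Lipschitz, with constant $L_1/D$, and monotonicity and smoothness extend to distance $D$ from the feasible set, the optimal dimension-free rate becomes $\Theta(L_1D^3T^{-3/2})$. It is attained with one fixed matrix and no products. Under the same extension assumption, we determine the minimax gap up to absolute constants for every Hölder exponent of the second derivative and every error level of the supplied matrix.

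**Keywords:** variational inequality, distributed optimization, quasi-Newton method, Jacobian–vector product, similarity, lower bound

## 1. Introduction

Let $\mathcal Z\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and let $F$ be monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$. The variational inequality (VI) asks for $z^\star\in\mathcal Z$ with $\langle F(z^\star),z-z^\star\rangle\ge0$ for all $z\in\mathcal Z$. We measure accuracy by the Minty gap
$$\operatorname{Gap}(\hat z)=\sup_{z\in\mathcal Z}\langle F(z),\hat z-z\rangle .$$

Extragradient-type methods reach gap $O(1/T)$ from operator values [3, 4], and this order is optimal [5]. With an $L_1$-Lipschitz Jacobian, the Newton proximal extragradient method reaches $O(L_1D^3T^{-3/2})$ [6]. The optimal exponent for methods that evaluate full Jacobians is now known to be $5/2$ [7, 8].

Full Jacobians are expensive to transmit. Obzherin et al. [1] therefore keep a surrogate at the server, made of its local Jacobian and a quasi-Newton correction. When the surrogate is within $\beta$ of $\nabla F$ throughout the run, the analysis of Agafonov et al. [2] gives
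$$O\big(L_1D^3T^{-3/2}+\beta D^2T^{-1}\big).\tag{1}$$
In [1] the second term is removed by testing each step with Jacobian–vector products, up to $d$ of them per iteration. The reason given there for why the quasi-Newton model cannot do this alone is that a uniform error bound leaves the term in (1). That is a statement about one upper estimate. It does not rule out a better matrix or a better use of it.

The natural ideal for such a matrix is $\nabla F(z^\star)$. It is the reference point of the local quasi-Newton theory [10] and of the global bounds of Jiang and Mokhtari for strongly monotone equations [9]. For merely monotone equations, their rate $O(\min\{T^{-1},\sqrt d\,T^{-5/4}\})$ gains nothing in high dimension. We set the difficulty of learning aside and supply this matrix at the outset. Three questions follow.

> *Does the exact Jacobian at the solution remove the $T^{-1}$ term?*
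>
> *If additional smoothness is needed, what rate does it buy?*
>
> *How accurate must the supplied matrix be?*

The existing lower bounds do not answer them. The classical hard instances [5] are affine, so one exact Jacobian and one operator value determine them. The lower bound of [2] concerns a uniformly inexact Jacobian oracle and a restricted family of updates. The best previous dimension-free upper bound that we know for this setting is $O(L_1D^3/T)$, which follows from (1).

**Main Contributions.**

- **A perfect prior does not remove the $T^{-1}$ term (Section 3).** For $\beta\le L_1D$ we construct instances with similarity radius at most $\beta$ on which the server's Jacobian is exact both at the starting point and at the unique solution. In dimension $O(T^7)$, every randomized method with $T$ vector queries has worst-case expected gap $\Omega(\beta D^2/T)$.

- **One more derivative gives exactly $T^{-3/2}$ (Sections 3 and 4).** Suppose $\nabla^2F$ is $(L_1/D)$-Lipschitz, and $F$ is monotone and smooth within distance $D$ of $\mathcal Z$. Then $\nabla F(z^\star)$ and $T$ operator values suffice for gap $O(L_1D^3T^{-3/2})$. No method with vector queries does better in high dimension. If $\nabla^2F$ is only $\nu$-Hölder, the optimal exponent is $1+\nu/2$.

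- **An error at the solution enters through a root (Section 4).** In the same setting with $\nu=1$, an error $\beta_\star\le L_1D$ in the supplied matrix contributes $\Theta(\sqrt{\beta_\star L_1D}\,D^2/T)$ to the minimax gap.

**Organization.** Section 2 defines the problem class and the queries. Section 3 states the lower bounds, and Section 4 gives the matching method. Sections 5 and 6 discuss scope and open questions. The appendices contain the proofs.

## 2. Problem Formulation and Communication Model

Norms of matrices and derivatives are Euclidean operator norms, and $\|x\|_M^2=\langle Mx,x\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 The problem class

Fix $\nu\in[0,1]$, $L_1,D>0$ and $\beta_\star\ge0$. Let $\mathcal Z^+$ be the set of points within distance $D$ of $\mathcal Z$. The server knows these data, the set $\mathcal Z$, and a matrix $J$. We call $F$ *admissible* if the following conditions hold.

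1. On $\mathcal Z^+$, the operator $F$ is monotone and $\nabla F$ is $L_1$-Lipschitz.
2. If $\nu>0$, then $F$ is twice differentiable on $\mathcal Z^+$ and
$$\|\nabla^2F(x)-\nabla^2F(y)\|\le L_1(\|x-y\|/D)^\nu .$$
3. Some solution $z^\star$ satisfies $\|\nabla F(z^\star)-J\|\le\beta_\star$.

We assume neither strong monotonicity nor a bound on $\|J\|$. The matrix $J$ may be a frozen quasi-Newton surrogate. It may also be the Jacobian of an affine server operator $F_1$, in which case condition 3 is similarity at a single point.

### 2.2 Complexity measure

A *vector query* $(z,w)\in\mathcal Z^+\times\mathbb R^d$ returns
$$F(z),\qquad \nabla F(z)w,\qquad \nabla F(z)^{\mathsf T}w .$$
It covers either of the two vector reductions used in [1], and also allows transposed products. Computation at the server is free. Queries may be adaptive and randomized, with no span restriction, and the output may be any point of $\mathcal Z$.

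Our bounds are expressed through
$$\mathcal R_\nu(T)=\frac{L_1D^3}{T}\Big(b+b^{\nu/(1+\nu)}+T^{-\nu/2}\Big),\qquad b=\frac{\beta_\star}{L_1D},\tag{2}$$
with the convention $0^0=1$.

## 3. Lower bounds: what a perfect prior cannot do

**Theorem 1 (Lower bound).** *For every choice of the parameters and every $T\ge2$, there is a dimension $d=O(T^7)$ with the following property. Let $\mathcal Z\subset\mathbb R^d$ be a ball of diameter $D$, and let $J=0$. For every randomized method with $T$ vector queries, some admissible $F$ with a unique, interior solution satisfies*
$$\mathbb E\operatorname{Gap}(\hat z)\ge c\,\mathcal R_\nu(T).$$

At $\nu=0$ the bound is at least $cL_1D^3/T$, even for $\beta_\star=0$. The next theorem puts this in the setting of [1] and gives the server a second exact Jacobian.

**Theorem 2 (Two exact Jacobians).** *Let $0<\beta\le L_1D$ and $T\ge2$. In some dimension $O(T^7)$ there are a compact convex set $\mathcal Z$ of diameter $D$, a point $z_0\in\mathcal Z$, and an affine monotone server operator $F_1$ with the following property. For every randomized method with $T$ vector queries, there is a monotone $F$ with an $L_1$-Lipschitz Jacobian and a unique solution $z^\star$ such that*
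$$\sup_{\mathcal Z}\|\nabla F-\nabla F_1\|\le\beta,\qquad \nabla F(z_0)=\nabla F_1(z_0),\qquad \nabla F(z^\star)=\nabla F_1(z^\star),$$
*and $\mathbb E\operatorname{Gap}(\hat z)\ge c\beta D^2/T$.*

This answers the first question negatively. On these instances, in sufficiently large dimension, reaching the gap $O(L_1D^3T^{-3/2})$ of [1] takes $\Omega(\beta T^{3/2}/(L_1D))$ reductions, however secants and products are reused.

The construction hides an affine problem and switches it off before the solution is reached. The switch is the saddle field of $a(s)\|v\|^2/2$, where $s$ is a hidden coordinate and $a$ is concave. This field raises the Jacobian from zero to a constant while exerting no force on the axis $v=0$. Where $a$ is constant, it reveals nothing about $s$. We attach it to a skew-symmetric matrix by a parallel sum [13], which preserves monotonicity. Smoothing the switch near the solution is what produces the exponents in (2).

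## 4. One more derivative: a fixed matrix attains the bound

**Theorem 3 (Upper bound).** *For every $T\ge2$ there is a deterministic method that uses at most $T$ operator values and returns $\hat z\in\mathcal Z$ with $\operatorname{Gap}(\hat z)\le C\mathcal R_\nu(T)$ for every admissible $F$, in every dimension.*

**Corollary 1 (Minimax gap).** *Over all dimensions and admissible instances, the optimal worst-case expected gap after $T\ge2$ vector queries is $\Theta(\mathcal R_\nu(T))$. For $\nu=1$ it is*
$$\Theta\left(\frac{L_1D^3}{T^{3/2}}+\frac{\big(\beta_\star+\sqrt{\beta_\star L_1D}\big)D^2}{T}\right).$$

Thus, for $\nu=1$, the rate of the certified method of [1] is precisely the limit of what the ideal matrix can give. That rate survives exactly when $\beta_\star=O(L_1D/T)$. In contrast, (1) tolerates a uniform error of order $L_1D/\sqrt T$.

### 4.1 What one Jacobian says about distant points

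Rescale so that $L_1=D=1$, let $\nu>0$, and put $p=1+\nu$. Write $\nabla F(z^\star)=A=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric. Define
$$E(z)=\langle F(z)-F(z^\star),z-z^\star\rangle,\qquad R(z)=F(z)-F(z^\star)+A^{\mathsf T}(z-z^\star).$$

**Lemma 1.** *Let $z\in\mathcal Z^+$, $\tau\in(0,1]$ and $M=S+\tau^pI$. Then*
$$|\langle R(z),w\rangle|\le C\big(E(z)+\|w\|_M^2/\tau\big)\qquad\text{for }\|w\|\le\tau,\tag{3}$$
$$|\langle S(z-z^\star),w\rangle|\le C\big(\sqrt{E(z)/\tau}\,\|w\|_M+\tau^p\|w\|\big)\qquad\text{for all }w.\tag{4}$$

The point $z$ may be far from $z^\star$. Inequality (3) controls the operator there in terms of $E(z)$, a quantity that extragradient steps make small on average. It takes the place of the directional test of [1].

The proof uses Glaeser's principle that a nonnegative function controls its own derivative [14], which Nesterov applied to Hessians of convex functions [15]. We combine it with the identity from elasticity that expresses second derivatives of a field through derivatives of its symmetrized Jacobian.

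### 4.2 The method

Let $\widehat\Omega$ be the skew part of $J$, and let $\widehat S$ be the positive semidefinite part of $\operatorname{sym}J$. Then $\|\widehat\Omega-\Omega\|\le b$ and $\|\widehat S-S\|\le2b$.

For $\delta=2^{-n}$ with $n\ge1$ and $\delta^p\ge b$, put $\delta_j=2^j\delta$. Let $\Pi_0,\dots,\Pi_n$ be the spectral projectors of $\widehat S$ for the intervals
$$[0,\delta_0^p],\quad(\delta_0^p,\delta_1^p],\quad\dots,\quad(\delta_{n-2}^p,\delta_{n-1}^p],\quad(\delta_{n-1}^p,\infty).$$
With small absolute constants $c_0,\eta_0$ fixed in Appendix B, set
$$W=I+\widehat S,\qquad H=W\sum_{j=0}^n2^{j/10}\delta_j^\nu\,\Pi_j,\qquad h=\delta^\nu,\qquad \rho=c_0\delta/2 .$$

**Algorithm 1 (one step from $v\in\mathcal Z$).**

1. Query $F(v)$. Let $x(t)$ solve the VI on $\mathcal Z$ for the operator $x\mapsto t\big(F(v)+\widehat\Omega(x-v)\big)+H(x-v)$. Take the largest $t\in[0,\eta_0]$ with $\|x(t)-v\|\le\rho$, and set $x=x(t)$.
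2. Query $F$ at $v'=2x-v$, and set $g=\frac12(F(v)+F(v'))$.
3. Let $y(\eta)$ minimize $\eta\langle g,y\rangle+\frac12\|y-v\|_H^2$ over $\mathcal Z$. Take the largest $\eta\in[0,t]$ with $\|y(\eta)-v\|\le\rho$, and set $v^+=y(\eta)$.

Both $x(\cdot)$ and $y(\cdot)$ are continuous and start at $v$, so $t$ and $\eta$ are well defined and positive. A step is *full* if $\eta=\eta_0$ and *short* otherwise. The method runs these steps in phases, halving $\delta$ between phases, and returns a weighted average of the points $x$. Appendix B.3 gives the schedule.

## 5. Limitations

*(i)* The lower bounds require a dimension polynomial in $T$. They concern vector queries rather than arbitrary messages.

*(ii)* Theorem 3 uses monotonicity and smoothness on $\mathcal Z^+$, whereas [1] assumes them only on $\mathcal Z$. It also queries points slightly outside $\mathcal Z$, takes the constants as known, and solves local subproblems exactly.

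*(iii)* The matrix $J$ is an input, and we do not show how to learn it. Theorem 3 does not cover a nonlinear server operator whose Jacobian is accurate only at the unknown solution.

## 6. Conclusion

Under a Lipschitz Jacobian alone, the $T^{-1}$ term persists in high dimension even when the server knows the Jacobian at the start and at the solution. With a Lipschitz second derivative and monotonicity around the feasible set, the Jacobian at the solution gives exactly the rate $T^{-3/2}$. This remains slower than the $T^{-5/2}$ available from fresh Jacobians. The optimal rate for still smoother operators is open, as is the rate for $\nu>0$ when monotonicity holds only on $\mathcal Z$.

## Appendix A. Proofs of the lower bounds

### A.1 The switch

**Lemma 2.** *There is an absolute constant $\gamma_0\ge1$ such that, for every $d$ and every $\delta\in(0,1]$, some $C^\infty$ monotone map $\Gamma=(\Gamma_s,\Gamma_v)$ on $\mathbb R\times\mathbb R^d$ has the following properties. Here $r=\|(s,v)\|$ and $\mu=\min\{r,r^2/\delta\}$.*

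*(a) $\Gamma_v(s,v)$ is a scalar multiple of $v$, and $\operatorname{sym}\partial_v\Gamma_v\succ0$ for $r>0$.*

*(b) For $r\le2000$,*
$$\operatorname{sym}\partial_v\Gamma_v\succeq c\mu I,\quad \|\nabla\Gamma\|\le C\mu,\quad \|\nabla^2\Gamma\|\le C\min\{1,r/\delta\},\quad \|\nabla^3\Gamma\|\le C/\delta .$$

*(c) $\Gamma(0,0)=0$ and $\Gamma(13\delta,0)=(\gamma_0\delta^2,0)$. For $s\ge20$ and $\|v\|\le10$, we have $\Gamma(s,v)=(\gamma_0\delta^2,2v)$.*

*Proof.* Write $X=(s,v)$. Fix a smooth probability density $\varrho$ supported in $[2,3]$. Fix also a smooth, concave, nondecreasing function $a$ with $a(s)=s$ for $s\le1$ and $a(s)=2$ for $s\ge3$.

*The outer field.* Put
$$\Psi(X)=\int(r-\theta s)_+^3\,\varrho(\theta)\,d\theta .$$
This function is convex and vanishes for $r\le2s$. It equals $r^3$ times a smooth function of $s/r$. Hence it is smooth away from the origin, with $\|\nabla^k\Psi\|\le Cr^{3-k}$ for $k\le4$ in every dimension.

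Suppose $s\le r/4$, so that $q=r-\theta s\ge r/4$. Decompose a direction as $\xi=tX/r+\xi_\perp$ with $\xi_\perp\perp X$. The second derivative of $q^3$ along $\xi$ is
$$6q\langle\nabla q,\xi\rangle^2+3q^2\|\xi_\perp\|^2/r,\qquad\text{where }|\langle\nabla q,\xi\rangle|\ge|t|/4-3\|\xi_\perp\|.$$
Thus $\nabla^2\Psi\succeq crI$ on this region. Define
$$\Gamma^0(X)=\big(-\tfrac12a'(s)\|v\|^2,\;a(s)v\big)+C_1\nabla\Psi(X).$$
The first summand has symmetrized Jacobian $\operatorname{diag}(-\frac12a''(s)\|v\|^2,\,a(s)I)$. We have $a(s)\ge-r$ everywhere, and $a(s)\ge\min\{r/4,1\}$ when $s>r/4$. For a large absolute $C_1$, therefore,
$$\operatorname{sym}\nabla\Gamma^0\succeq\min\{r/4,1\}\operatorname{diag}(0,I).\tag{5}$$
Also $\|\nabla^k\Gamma^0\|\le Cr^{2-k}$ for $0\le k\le3$ and $0<r\le2000$.

*The core.* Put $\omega(X)=(1+r^4)^{1/4}$ and
$$\Theta(X)=\int\max\{\omega(X),\,3s-4\theta\}\,\varrho(\theta)\,d\theta .$$
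The function $\Theta$ is convex. It equals $\omega$ plus a smooth function of $3s-\omega$, so it is smooth, and its derivatives of orders one to four are bounded. For $r\le2$ it equals $\omega$, and there
$$\nabla^2\Theta\succeq cr^2I,\qquad\|\nabla^k\Theta\|\le Cr^{4-k}\quad(1\le k\le4).$$
For $s\ge13$ and $r\le2s$ we have $\omega\le1+2s\le3s-12$, so $\nabla\Theta=(3,0)$.

*Gluing.* Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
$$\Gamma(X)=\chi(r/\delta)\,\Gamma^0(X)+C_2\delta^2(\nabla\Theta)(X/\delta).$$
Differentiating the cutoff contributes a matrix of norm at most $C\delta$, and only where $\delta\le r\le2\delta$. For a large absolute $C_2$ this gives $\operatorname{sym}\nabla\Gamma\succeq(r^2/\delta)I$ on $r\le2\delta$. On $r\ge2\delta$, the bound (5) holds for $\Gamma$ because $\Theta$ is convex. This proves monotonicity and the lower bounds in (a) and (b).

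The upper bounds in (b) follow from the displayed derivative estimates and the product rule. All potentials depend on $v$ only through $\|v\|^2$, so $\Gamma_v$ is a multiple of $v$. Part (c) holds with $\gamma_0=3C_2$. ∎

### A.2 The parallel sum

**Lemma 3.** *Let $U$ be orthogonal with no eigenvalue $\pm1$. There is a $C^\infty$ monotone map $G=(G_s,G_y)$ on $\mathbb R\times\mathbb R^d$ with the following properties.*

*(a) $G(s,0)=\Gamma(s,0)$, and $\langle G_y(s,y),y\rangle>0$ for $y\ne0$.*

*(b) $G(s,y)=(\gamma_0\delta^2,(I-U)y)$ for $s\ge20$ and $\|y\|\le10$.*

*(c) For $|s|\le1500$ and $\|y\|\le10$,*
$$\|\nabla G\|+\|\nabla^2G\|\le C,\qquad\|\nabla^3G\|\le C/\delta,\qquad\|\nabla G(s,0)\|\le C|s| .$$

*Proof.* The matrix $B=2(I-U)(I+U)^{-1}$ is skew-symmetric and invertible. Define $v=v(s,y)$ and $G$ by
$$\Gamma_v(s,v)=B(y-v),\qquad G(s,y)=\Gamma(s,v).\tag{6}$$
The map $v\mapsto\Gamma_v(s,v)+Bv$ has Jacobian $\mathcal L=\partial_v\Gamma_v+B$. This matrix is invertible for $r>0$ by Lemma 2(a), and it equals $B$ at $r=0$. The map is also proper, since $\Gamma_v$ is parallel to $v$ and so $\|\Gamma_v+Bv\|\ge\|Bv\|$. By Hadamard's global inverse theorem and the implicit function theorem, $v(s,y)$ is well defined and smooth.

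For two arguments of $G$, skew symmetry gives $\langle\Delta\Gamma_v,\Delta y-\Delta v\rangle=0$. Hence
$$\langle\Delta G,(\Delta s,\Delta y)\rangle=\langle\Delta\Gamma,(\Delta s,\Delta v)\rangle\ge0 .$$
Likewise $\langle\Gamma_v,y-v\rangle=0$. When $v\neq0$, the vector $\Gamma_v$ is a positive multiple of $v$, so $\|v\|\le\|y\|$. By (6), $v=0$ exactly when $y=0$. These facts give (a). In the region of (b), equation (6) reads $2v=B(y-v)$, whose solution is $2v=(I-U)y$.

For (c), suppose $r>0$; the remaining point follows by continuity. Lemma 2(b) gives $\|\mathcal L^{-1}\|\le C/\mu$. It follows that $\mathcal L^{-1}B=I-\mathcal L^{-1}\partial_v\Gamma_v$ is bounded, regardless of $\|B\|$. Differentiate (6) along a line of unit speed in $(s,y)$, and write $X=(s,v)$:
$$\mathcal Lv'=By'-\partial_s\Gamma_v\,s',\qquad \mathcal Lv''=-\nabla^2\Gamma_v[X',X'],$$
$$\mathcal Lv'''=-\nabla^3\Gamma_v[X',X',X']-3\nabla^2\Gamma_v[X'',X'] .$$
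Put $m=\min\{1,r/\delta\}$, so that $m^2\le\mu/\delta$. The three equations give, in turn,
$$\|X'\|\le C,\qquad\|X''\|\le Cm/\mu,\qquad\|X'''\|\le C/(\delta\mu).$$
The chain rule for $G=\Gamma\circ X$ then yields $\|G'\|\le C\mu$, $\|G''\|\le Cm$ and $\|G'''\|\le C/\delta$. Polarization gives the operator-norm bounds. Finally, $\mu\le|s|$ at $y=0$. ∎

### A.3 Hiding a chain

Let $n\ge3$ and let $d$ be a multiple of $6n$. Let $U_0$ be a direct sum of copies of the signed shift
$$e_0\mapsto e_1\mapsto\dots\mapsto e_{6n-1}\mapsto-e_0 .$$
Then $U_0^{6n}=-I$, so $\pm1$ are not eigenvalues, and $\operatorname{tr}U_0^i=0$ for $0<i<6n$. For a Haar-distributed orthogonal matrix $O$, put $U=OU_0O^{\mathsf T}$ and $u_i=Oe_i$, using the basis of the first copy. Let $P$ be the orthogonal projector onto $\operatorname{span}\{u_i:n<i\le3n\}$.

The next lemma is a version of the reduction from adaptive queries to block Krylov spaces in [11, 12]. We include a proof.

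**Lemma 4.** *A method receives $u_0$ and adaptively chooses $y_1,\dots,y_n$, receiving $Uy_k$ and $U^{\mathsf T}y_k$ after each choice. If $d\ge Cn^7$, then with probability at least $1/2$,*
$$\|Py_k\|\le\frac{\|y_k\|}{50\sqrt n}\qquad\text{for all }k.$$

*Proof.* Fix the method's random seed. We construct vectors $g_0=e_0,g_1,\dots,g_n$ and the spaces
$$V_k=\operatorname{span}\{U_0^ig_j:|i|\le k,\ j\le k\}.$$
After step $k$ we reveal $g_0,\dots,g_k$ and the restriction of $O$ to $V_k$. Inductively, this information determines all answers so far, and $O$ is conditionally uniform among orthogonal maps with that restriction.

Choose a unit vector $q\perp OV_k$ with $y_{k+1}\in OV_k+\mathbb Rq$, and set $g_{k+1}=O^{\mathsf T}q$. Conditionally, $g_{k+1}$ is uniform on the unit sphere of $V_k^\perp$. Reveal it, and then reveal $O$ on $V_{k+1}$. This space contains $O^{\mathsf T}y_{k+1}$ and its images under $U_0^{\pm1}$, so the induction continues.

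Consider the $N=6n(n+1)$ vectors $U_0^ig_j$ with $0\le i<6n$ and $0\le j\le n$. We may realize $g_j$, for $j\geq1$, as the normalized projection onto $V_{j-1}^\perp$ of an independent uniform unit vector $\tilde g_j$. Then $\mathbb E\|g_j-\tilde g_j\|^2\le2N/d$.

For the family built from $e_0$ and the $\tilde g_j$, each off-diagonal Gram entry has second moment at most $2/d$; this uses the vanishing traces. The Gram matrix $\mathcal G$ of the original family therefore satisfies
$$\mathbb E\|\mathcal G-I\|_{\rm F}^2\le CN^3/d .$$
By Markov's inequality, $\|\mathcal G-I\|\le1/(100\sqrt n)$ with probability at least $1/2$. The space $V_n$ is spanned by a subfamily that excludes $e_{n+1},\dots,e_{3n}$. Since every $O^{\mathsf T}y_k$ lies in $V_n$, the claim follows. ∎

### A.4 Proof of Theorem 1

By rescaling, take $L_1=1$ and let $\mathcal Z$ be the ball of radius $2$ centered at the origin. Then $D=4$. Put $n=2T+1$ and
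$$\zeta=\frac1{\sqrt n}\sum_{i=1}^nu_{2n+i},\qquad z^\star=\frac1{\sqrt n}\Big(\sum_{i=0}^{2n}u_i+\sum_{i=1}^n\big(1-\tfrac in\big)u_{2n+i}\Big).$$
Direct computation gives
$$\|z^\star\|^2\le3,\qquad\langle\zeta,z^\star\rangle\ge\tfrac13,\qquad(I-U)z^\star=\frac{u_0}{\sqrt n}-\frac\zeta n .\tag{7}$$

**The instances.** We use two choices of parameters:

- (A) $s_\star=0$, $\delta^2=1/(240\gamma_0n)$ and $\gamma=1/(240n)$;
- (B) $s_\star=13\delta$, any $\delta\in(0,1]$, and $\gamma=1/(120n)$.

In both cases, Lemma 2(c) gives
$$\gamma_0\delta^2-\Gamma_s(s_\star,0)+\gamma=\frac1{120n}.\tag{8}$$
Fix a smooth nondecreasing function $\kappa$ with $\kappa(t)=t^3$ near $0$ and $\kappa(t)=1$ for $t\ge1$. For $h>0$, write $y=z-z^\star$ and $s=s_\star-120\langle\zeta,y\rangle$, and define
$$F(z)=h\Big[G_y(s,y)-120\big(G_s(s,y)-\Gamma_s(s_\star,0)+\gamma\kappa(s-s_\star)\big)\zeta\Big].\tag{9}$$

This is the pullback of a monotone field under the affine map $z\mapsto(s,y)$, so it is monotone. It vanishes at $z^\star$. Moreover,
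$$\langle F(z),y\rangle/h=\langle G(s,y)-G(s_\star,0),(s-s_\star,y)\rangle+\gamma(s-s_\star)\kappa(s-s_\star).$$
For $y\ne0$ this is positive: use the last term if $s\neq s_\star$, and Lemma 3(a) otherwise. Hence $z^\star$ is the only solution.

On the ball $\|z\|\le8$, which contains $\mathcal Z^+$, Lemma 3(c) gives $\|\nabla F\|+\|\nabla^2F\|\le Ch$ and
$$\|\nabla^2F(z)-\nabla^2F(z')\|\le Ch\min\{1,\|z-z'\|/\delta\}\le Ch\delta^{-\nu}\|z-z'\|^\nu .\tag{10}$$
It also gives $\nabla F(z^\star)=0$ in case (A), and $\|\nabla F(z^\star)\|\le Ch\delta$ in case (B).

**What the method sees.** Suppose $\|z\|\le8$ and $\langle\zeta,z\rangle\le1/6$. Then $s\ge s_\star+20$. By Lemma 3(b), (7) and (8), the terms along $\zeta$ cancel:
$$F(z)=F^0(z):=h\big((I-U)z-u_0/\sqrt n\big).$$

Run the method on $F^0$. Its $T$ query points, $T$ query directions and output form a sequence of $n$ vectors as in Lemma 4. On the event of that lemma, each query point has $|\langle\zeta,z\rangle|<1/6$. By induction over the queries, the runs on $F$ and $F^0$ coincide.

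Now take the comparison point
$$\bar u=\frac1{\sqrt n}\Big(\sum_{i=0}^nu_i+\tfrac12u_{n+1}\Big)\in\mathcal Z .$$
It is orthogonal to $\zeta$, so $F(\bar u)=F^0(\bar u)=-h(u_{n+1}+u_{n+2})/(2\sqrt n)$. On the same event,
$$\operatorname{Gap}(\hat z)\ge\langle F(\bar u),\hat z-\bar u\rangle\ge\frac h{4n}-\frac{h\|P\hat z\|}{\sqrt{2n}}\ge\frac h{5n}.\tag{11}$$
The gap is always nonnegative. Averaging over $O$ therefore gives a fixed instance with expected gap at least $h/(10n)$.

**Choice of $h$.** Each term of (2) comes from one admissible family.

- Case (A) with $h=c\delta^\nu$ is admissible by (10), and gives $cT^{-1-\nu/2}$.
- For $b>0$, case (B) with $\delta=\min\{b,1\}^{1/(1+\nu)}$ and $h=c\delta^\nu$ is admissible, and gives $c\min\{b,1\}^{\nu/(1+\nu)}/T$.
- For $b\ge1$, use $F^0$ itself with $h=\beta_\star/2$, which gives $cb/T$. This operator is strictly monotone, and its zero $\frac1{2\sqrt n}\sum_{i<6n}u_i$ is interior.

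The largest of these bounds is at least $c\mathcal R_\nu(T)$. ∎

### A.5 Proof of Theorem 2

Take $F$ from case (A), add a coordinate $t$, and use the set $[0,2]\times\mathcal Z$ with starting point $(0,0)$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $t\le1/3$ and to $1$ for $t\ge2/3$. Choose a smooth $\psi\ge0$, compactly supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Define
$$\widetilde F(t,z)=\Big(C_3h(t-1)-\tfrac h2\psi'(t)\|z\|^2,\;\;h\psi(t)z+\chi(t)F(z)\Big),\qquad F_1(t,z)=(C_3ht,0).$$
The quadratic form of $\nabla\widetilde F$ in a direction $(\sigma,w)$ is
$$h\big(C_3-\tfrac12\psi''\|z\|^2\big)\sigma^2+\chi'\sigma\langle F(z),w\rangle+h\psi\|w\|^2+\chi\langle\nabla F(z)w,w\rangle .$$
For $\|z\|\le8$ we have $\|F(z)\|\le Ch$, and $\psi=1$ wherever $\chi'\ne0$. For a large absolute $C_3$, the form is therefore at least $h\sigma^2$.

Thus $\widetilde F$ is monotone and vanishes at $(1,z^\star)$. Any solution has $t=1$, and hence $z=z^\star$. The Jacobians of $\widetilde F$ and $F_1$ agree at $(0,0)$ and at $(1,z^\star)$. The similarity radius and the Lipschitz constant of $\nabla\widetilde F$ are both at most $Ch$.

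One vector query to $F$ simulates one query to $\widetilde F$. Since $\widetilde F(1,\bar u)=(0,F(\bar u))$, the bound (11) still holds. Rescale the diameter to $\sqrt{20}$ and take $h=c\beta$. Both constraints on $\widetilde F$ are then met, because $\beta\le L_1D$. ∎

## Appendix B. Proof of the upper bound

Throughout, $L_1=D=1$. In the analysis we translate so that $z^\star=0$. Then $\mathcal Z^+$ contains the unit ball and lies in the ball of radius $2$.

### B.1 Proof of Lemma 1

Let $S(x)=\operatorname{sym}\nabla F(x)\succeq0$, and let $S'[a]$ be its derivative at $0$ in the direction $a$. For a unit vector $a$, Taylor's formula gives
$$0\preceq S(\pm\tau a)\preceq S\pm\tau S'[a]+\tau^pI .$$
Hence $\pm\tau S'[a]\preceq M$. For all $a,w,w'$, and for $x\in\mathcal Z^+$ with $\|x\|\le2\tau$, it follows that
$$|\langle S'[a]w,w'\rangle|\le\|a\|\,\|w\|_M\|w'\|_M/\tau,\qquad S(x)\preceq CM .\tag{12}$$

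Put $f(t)=\langle S(tz)z,w\rangle$. On $[0,\tau]$, Cauchy–Schwarz and (12) give
$$|f(t)|\le C\langle S(tz)z,z\rangle^{1/2}\|w\|_M,\qquad\text{while}\quad\int_0^1\langle S(tz)z,z\rangle\,dt=E(z).$$
On the same interval, $f$ differs from its tangent at $0$ by at most $C\tau^p\|w\|$. The kernel $k(t)=(4\tau-6t)/\tau^2$ satisfies
$$\int_0^\tau k\,dt=1,\qquad\int_0^\tau tk\,dt=0,\qquad\int_0^\tau k^2\,dt=4/\tau .$$
Therefore $|f(0)|\le|\int_0^\tau kf\,dt|+C\tau^p\|w\|$, and Cauchy–Schwarz proves (4). Taking $w=z$ in (4) gives
$$\|z\|_M^2\le C\big(E(z)/\tau+\tau^p\big).\tag{13}$$

Now let $\|w\|\le\tau$ and $Q=\nabla^2F(0)$. Apply monotonicity to the pair $z,w$, and expand $F(w)$ at $0$:
$$\langle R(z),w\rangle\le E(z)+E(w)-\tfrac12\langle Q[w,w],z\rangle+C\|w\|^{p+1}.$$
Here $E(w)\le C\|w\|_M^2$ by (12), and $\|w\|^{p+1}\le\tau^{p-1}\|w\|^2\le\|w\|_M^2/\tau$. Symmetry of $Q$ in its two arguments gives
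$$\langle Q[w,w],z\rangle=2\langle S'[w]w,z\rangle-\langle S'[z]w,w\rangle .$$
By (12) and (13), the absolute value of this expression is at most
$$\frac{3\|w\|_M^2+\|w\|^2\|z\|_M^2}\tau\le C\Big(\frac{\|w\|_M^2}\tau+E(z)\Big).$$
Applying the resulting bound to $\pm w$ proves (3). ∎

### B.2 The metric and one step

The matrices $\widehat S,W,H$ commute, and the definitions give
$$hI\preceq H,\qquad\widehat S\preceq H,\qquad W\preceq I+H .\tag{14}$$
On the range of $\Pi_j$ we have $\widehat S\preceq\delta_j^pW$. For $j\ge1$ we also have $\delta_j^pW\preceq8\widehat S$ there. Since $b\le\delta^p$, every $w$ in this range satisfies
$$\|w\|_{S+\tau^pI}^2\le4\delta_j^p\|w\|_W^2\qquad(\tau\le\delta_j).\tag{15}$$

**Lemma 5.** *There is an absolute $c_0\in(0,1)$ such that, for all $z\in\mathcal Z^+$,*
$$|\langle R(z),w\rangle|\le\tfrac14E(z)+C\|w\|_H^2\qquad\text{for }\|w\|\le c_0\delta,\tag{16}$$
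$$\|Hz\|_{W^{-1}}\le Ch\big(1+E(z)/\delta^{p+1}\big).\tag{17}$$

*Proof.* Put $w_j=\Pi_jw$ and $\kappa_j=c_02^{-j/10}$, so that $\|w_j/\kappa_j\|\le\delta_j$. Apply (3) to $w_j/\kappa_j$ with $\tau=\delta_j$, and use (15):
$$|\langle R(z),w_j\rangle|\le C\kappa_jE(z)+C\kappa_j^{-1}\delta_j^\nu\|w_j\|_W^2 .$$
Summing over $j$ and choosing $c_0$ small proves (16).

For (17), the block $j=0$ contributes at most $3h$. For $j\ge1$, apply (4) with $\tau=2^{2j/5}\delta$ to vectors $w$ in the range of $\Pi_j$ with $\|w\|_W=1$. Write $Y^2=E(z)/\delta^{p+1}$. Using (15), $\|\widehat S-S\|\le2\delta^p$ and $p\le2$, we obtain
$$\|\widehat S\Pi_jz\|_{W^{-1}}\le C\Big(\sqrt{E(z)\delta_j^p/\tau}+\tau^p\Big)\le C\delta^p2^{4j/5}(1+Y).$$
On this block $H\preceq8\cdot2^{j/10}\delta_j^{-1}\widehat S$. As the matrices commute,
$$\|H\Pi_jz\|_{W^{-1}}\le C2^{-j/10}h(1+Y).$$
Sum over $j$ and use $Y\le1+Y^2$. ∎

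For one step of Algorithm 1, define
$$\bar E=\tfrac12\big(E(v)+E(v')\big),\qquad\ell(u)=\tfrac12\big(\langle F(v),v-u\rangle+\langle F(v'),v'-u\rangle\big).$$

**Lemma 6.** *For a sufficiently small absolute $\eta_0$ and every $u\in\mathcal Z$,*
$$\eta\,\ell(u)\le\tfrac12\|v-u\|_H^2-\tfrac12\|v^+-u\|_H^2+\tfrac12\eta\bar E-\tfrac18h\rho^2\,\mathbf 1_{\rm short}.\tag{18}$$

*Proof.* Put $w=x-v$, $m=F(v)+\widehat\Omega w$ and $r=g-m$. Since $v'=x+w$ lies in $\mathcal Z^+$,
$$r=\tfrac12\big(R(v')-R(v)\big)+(\Omega-\widehat\Omega-S)w .$$
By (14), (16) and $b\le h$, there is an absolute $C_4$ such that
$$|\langle r,a\rangle|\le\tfrac14\bar E+C_4\big(\|a\|_H^2+\|w\|_H^2\big)\qquad(\|a\|\le2\rho).\tag{19}$$
Set $\eta_0=1/(12C_4)$. Skew symmetry of $\widehat\Omega$ gives $\ell(u)=\langle g,x-u\rangle+\langle r,w\rangle$, so
$$\ell(u)=\langle g,v^+-u\rangle+\langle m,x-v^+\rangle+\langle r,x-v^+\rangle+\langle r,w\rangle .$$
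The optimality conditions of the two subproblems give
$$2\eta\langle g,v^+-u\rangle\le\|v-u\|_H^2-\|v^+-u\|_H^2-\|v^+-v\|_H^2,$$
$$2t\langle m,x-v^+\rangle\le\|v^+-v\|_H^2-\|w\|_H^2-\|x-v^+\|_H^2 .$$
Put $\theta=\eta/t\le1$, and apply (19) to $a=w$ and $a=x-v^+$. Since $\eta\le\theta\eta_0$, we obtain (18) with its last term replaced by $-\Delta$, where
$$\Delta=\tfrac{1-\theta}2\|v^+-v\|_H^2+\tfrac\theta4\big(\|w\|_H^2+\|x-v^+\|_H^2\big)\ge\tfrac18\|v^+-v\|_H^2 .$$
In a short step, either $\eta<t$ and $\|v^+-v\|=\rho$, or $\theta=1$ and $\|w\|=\rho$. In both cases $\Delta\ge h\rho^2/8$. ∎

### B.3 Proof of Theorem 3

**The basic bound.** We use [2, Theorem 3.2] in the following form. For a monotone operator with an $L_1$-Lipschitz Jacobian and surrogates with error at most $\beta$ on $\mathcal Z$, the bound (1) holds after $T$ iterations, each using two operator values.

The constant surrogate $J$ has error at most $1+b$, which gives gap $C(1+b)/T$. This proves the theorem if $\nu=0$, if $b>1/4$, or if $T$ is below an absolute constant. Assume from now on that none of these cases holds.

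**Initialization.** Choose any $z_0\in\mathcal Z$, and let $z_1$ solve the VI for
$$\Phi(z)=F(z_0)+(\widehat S+\widehat\Omega)(z-z_0).$$
We have $\|\Phi-F\|\le C$ on $\mathcal Z$, $\langle\Phi(z_1),z_1\rangle\le0$ and $\langle F(0),z_1\rangle\ge0$. Hence
$$\|z_1\|_{\widehat S}^2=\langle\Phi(z_1)-\Phi(0),z_1\rangle\le C .$$
For $\delta=1/2$ this gives $\|z_1\|_H^2\le C_5h$, with $C_5$ absolute.

**One phase.** Suppose that we run $N$ steps from a point $v_0$ with $\|v_0\|_H^2\le Kh$. Since $\ell(0)=\bar E+\langle F(0),x\rangle\ge\bar E$, inequality (18) at $u=0$ gives
$$\|v_k\|_H^2\le Kh,\qquad\sum_k\eta_k\bar E_k+\tfrac14h\rho^2\,\#\{\text{short steps}\}\le Kh .\tag{20}$$
Here the steps are indexed from $0$, and we write $\eta_k$ for the value of $\eta$ in step $k$; the constant $\eta_0$ of Lemma 6 is denoted by $\bar\eta$ for the rest of the proof.

Let $N\ge C_6K/\delta^2$, where $C_6=\max\{32/c_0^2,\,16/\bar\eta\}$ and $K\ge1$. Then at least $N/2$ steps are full. Over any set of at least $N/8$ full steps, the mean of $E(v_k)$ is at most
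$$\frac{16Kh}{\bar\eta N}\le\delta^{p+1}.$$
By (17), over any such set,
$$\text{the mean of }\|Hv_k\|_{W^{-1}}\text{ is at most }Ch,\tag{21}$$
and this constant does not depend on $K$.

Let $\bar v$ be the average of $v_k$ over all full steps. By (14), (21) and convexity of the norm,
$$\|\bar v\|_H^2\le\|H\bar v\|_{W^{-1}}\|\bar v\|_W\le Ch\,(1+\|\bar v\|_H).$$
Since $h\le1$, it follows that $\|\bar v\|_H^2\le C_7h$, with $C_7$ independent of $K$.

When $\delta$ is halved, the new quantities satisfy $H'\preceq2H$ and $h\le2h'$. Fix $K=\max\{1,C_5,4C_7\}$. Then $\bar v$ is a valid starting point for the next phase.

**The schedule.** Let $\delta_{\rm f}$ be the smallest number $2^{-n}$, $n\ge1$, with
$$\delta_{\rm f}^p\ge b,\qquad\delta_{\rm f}^2\ge C_8/T,$$
where $C_8$ is a large absolute constant. It exists because $b\le1/4$ and we may assume $T\ge4C_8$.

Starting from $z_1$, run phases with $\delta=1/2,1/4,\dots,2\delta_{\rm f}$, each of $\lceil C_6K/\delta^2\rceil$ steps. For $C_8$ large, these phases and the initialization use at most $T/2$ operator values. Then run a last phase with $\delta=\delta_{\rm f}$ and $N=\lfloor T/4\rfloor\ge C_6K/\delta_{\rm f}^2$. In that phase,
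$$h\le C\big(b^{\nu/p}+T^{-\nu/2}\big).\tag{22}$$

**The output.** Let $i$ be uniform among the first $\lceil N/8\rceil$ full steps of the last phase, and let $j$ be uniform among its last $\lceil N/8\rceil$ full steps. These distributions only define the deterministic weights
$$\omega_k=\eta_k\,\mathbb P(i\le k<j),\qquad\hat z=\frac{\sum_k\omega_kx_k}{\sum_k\omega_k}.$$
At least $N/8$ full steps lie between the two groups, so $\sum_k\omega_k\ge cT$.

Fix $u\in\mathcal Z$. Sum (18) over $i\le k<j$, average over $(i,j)$, and use (20) and (21):
$$\sum_k\omega_k\ell_k(u)\le Kh+\mathbb E\langle H(v_j-v_i),u\rangle\le Ch\,(1+\|u\|_W).\tag{23}$$
On the other hand, monotonicity for the pair $v_k',u$ gives
$$\ell_k(u)\ge\langle F(u),x_k-u\rangle+\tfrac12\langle F(v_k)-F(u),v_k-u\rangle .$$
The last inner product is nonnegative. It is also at least $\|v_k-u\|_W^2-3$, because $\|\operatorname{sym}\nabla F-\widehat S\|\le2$ on $\mathcal Z$. By (14) and (20), $\|v_k\|_W^2\le1+K$. The inner product is therefore at least $(\|u\|_W-C)_+$. Dividing (23) by $\sum_k\omega_k$ yields
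$$\langle F(u),\hat z-u\rangle\le\frac{Ch}T\big(1+\|u\|_W\big)-\tfrac12\big(\|u\|_W-C\big)_+ .$$
The constants in this inequality do not depend on $C_8$. For $C_8$ large we have $Ch/T\le1/2$, and the right side is at most $C'h/T$ for every $u$. Together with (22), this proves the theorem. ∎
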